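\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{\sf On the Smoothness Threshold in the Semi-parametric\\ Bernstein--von Mises Theorem for Bayesian CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree cannot convert smoothness beyond Lipschitz into a better approximation, and the theory of inference with trees reflects this. The Bernstein--von Mises (BvM) theorem of Ro\v{c}kov\'a (2019), for linear functionals with a $\gamma$-H\"older weight, requires $\gamma>1/2$ however smooth the regression function $f_0$ may be. We determine how far this requirement can be lowered. We consider Gaussian regression on one equispaced covariate, a single tree with the prior of Denison, Mallick and Smith and independent step heights, and truths $f_0\in C^1$ whose derivative has no zero. These are exactly the $C^1$ functions that are self-similar in Ro\v{c}kov\'a's sense. Over this class the condition $\gamma>1/2$ is optimal, since the BvM property can fail at $\gamma=1/2$. At an individual truth, however, the threshold is $1/2-\sigma$, where $\sigma$ is the $L^1$-smoothness exponent of $f_0'$. For positive $\gamma$ above the threshold, the BvM property holds for every weight. Below it, credible intervals for a generic weight have vanishing coverage along a subsequence, and we find the exact polynomial order of the bias. In particular, every $\gamma>0$ is allowed when $f_0'$ is $1/2$-H\"older. The gain comes from the random split points: on the rate-optimal partition into equal blocks, $\gamma=1/2$ fails at every truth in the class.
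\end{abstract}

\section{Introduction}

This note asks how rough a linear functional can be before the posterior of a Bayesian regression tree stops delivering valid inference about it. Validity is understood through the Bernstein--von Mises (BvM) property: the marginal posterior is asymptotically normal, with an efficient estimator as its center and the efficiency bound as its variance. Credible intervals are then asymptotic confidence intervals.

In infinite-dimensional models the main obstacle is bias (Castillo, 2012; Rivoirard and Rousseau, 2012). Castillo and Rousseau (2015) isolated a no-bias condition, which is usually checked by showing that the prior approximates both the truth and the weight of the functional. They treated regular histogram priors, as did L'Huillier et al.\ (2023). Ro\v{c}kov\'a (2019), hereafter R19, brought this program to Bayesian CART (Chipman et al., 1998; Denison et al., 1998) and to BART (Chipman et al., 2010). For one covariate and a self-similar truth, her Theorem 5.1 covers weights that are $\gamma$-H\"older with $\gamma>1/2$. Later work has mostly changed the procedure. Castillo and Ro\v{c}kov\'a (2021) modify the tree prior at coarse scales, Yiu et al.\ (2025) and Breunig et al.\ (2025) correct the posterior draws, and McCartan and Huang (2026) pass to infinitely many trees. We know of no earlier result that decides whether the unmodified posterior needs $\gamma>1/2$.

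We work in the model
\begin{equation}\label{model}
Y_i=f_0(x_i)+\eps_i,\qquad x_i=i/n,\qquad \eps_i\stackrel{iid}{\sim}\mN(0,1),\qquad 1\le i\le n,
\end{equation}
and study $\Psi(f)=n^{-1}\sum_i a(x_i)f(x_i)$ for a fixed weight $a$. The truth belongs to
\[
\mS=\{f\in C^1[0,1]: f'\text{ has no zero}\},
\]
which is the $C^1$ part of the self-similar class of R19 (Section \ref{sec:self}).

There is a good reason to expect the threshold $1/2$ at every $f_0\in\mS$. The posterior uses cells of width about $h=(\log n/n)^{1/3}$. On such cells the approximation error of $f_0$ has order $h$ even if $f_0$ is analytic, a saturation effect discussed by R19 and by Li et al.\ (2019). The approximation error of $a$ can have order $h^\gamma$, and $\sqrt n\,h^{1+\gamma}\to0$ only when $\gamma>1/2$. For a single tree with the prior of Denison et al.\ (1998), described in Section \ref{sec:prior}, we show that this reasoning gives the right answer for the class and the wrong answer for its smoother members.
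\begin{itemize}
\item[(a)] The theorem of R19 does not extend to $\gamma=1/2$. The extension fails at a Baire-generic $f_0\in\mS$ (Theorem \ref{thm:end}).
\item[(b)] Each $f_0\in\mS$ has its own threshold $1/2-\sigma$, where $\sigma$ is the $L^1$-smoothness exponent of $f_0'$. For positive $\gamma$ above it, the BvM property holds for all $\gamma$-H\"older weights. Below it, the posterior for a generic weight misses $\Psi(f_0)$ by $n^{-(1+\sigma+\gamma)/3+o(1)}$ along a subsequence (Theorem \ref{thm:main}).
\end{itemize}
For truths in $\mS$ of H\"older smoothness $\alpha\ge1$, the boundary is thus the line $\alpha+\gamma=3/2$.

The improvement in (b) comes from cancellation between the cells of one tree. It is known that averaging over partitions drawn independently of the responses reduces bias (Scott, 1985; Arlot and Genuer, 2014; Mourtada et al., 2020). Here the partition is selected by the responses, and the averaging takes place along the covariate axis within a single posterior draw. In this respect our argument is closer to the use of locality and mixing for monotone estimators (Groeneboom et al., 1999), whose bias is also of smaller order than their fluctuations (Banerjee et al., 2019). We rely on the product partition form of the posterior (Barry and Hartigan, 1992) and on the classical contraction argument for positive kernels (Birkhoff, 1957).

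\subsection{Notation}
We write $\lesssim$ for inequality up to a constant that does not depend on $n$, and $\asymp$ when it holds in both directions. For $0<\gamma\le1$, $\mH^\gamma$ is the Banach space of $\gamma$-H\"older functions on $[0,1]$. Its norm $\|a\|_\gamma$ is the supremum norm plus the H\"older constant. A property is \emph{generic} if it holds outside a meagre set. We put $a_i=a(x_i)$ and $\|a\|_L^2=n^{-1}\sum_i a_i^2$, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are Euclidean. Total variation distance is $d_{TV}$. Throughout,
\[
\Lambda=\log n,\qquad N=\lceil n^{2/3}\Lambda^{1/3}\rceil,\qquad h=N/n,\qquad\text{so that}\qquad nh^3=Nh^2=(1+o(1))\Lambda .
\]

\section{Rudiments}

The efficient estimator of $\Psi(f_0)$ is $\Psi_n=n^{-1}\sum_i a_iY_i$, and $\sqrt n(\Psi_n-\Psi(f_0))\sim\mN(0,\|a\|_L^2)$. Let $\Pi_{n,a}$ be the posterior law of $\sqrt n(\Psi(f)-\Psi_n)$. The weight $a\equiv0$ is always excluded.

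\begin{definition}
Suppose that, for a deterministic sequence $b_n$,
\begin{equation}\label{shift}
d_{TV}\big(\Pi_{n,a},\,\mN(-b_n,\|a\|_L^2)\big)\to0\quad\text{in probability}.
\end{equation}
The BvM property \emph{holds} if $b_n\to0$. It \emph{breaks down} if $\limsup_n|b_n|=\infty$.
\end{definition}

Under \eqref{shift}, an equal-tailed credible interval has endpoints $\Psi_n+n^{-1/2}(-b_n\pm z\|a\|_L+o_P(1))$, where $z$ is a normal quantile. Its coverage tends to the nominal level when the BvM property holds. After a breakdown, its coverage tends to zero along a subsequence, and the posterior is not $\sqrt n$-consistent.

The theorems of R19 use weak convergence and display a centering that depends on the partition. Their proofs use $\gamma>1/2$ to replace that centering by $\Psi_n$. Our comparisons concern this efficient form, which is the one that yields coverage.

\section{The Tree Prior}\label{sec:prior}

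\subsection{The Partition Prior $\pi(\mT)$}
With one covariate, a tree that splits at observed values partitions $\{1,\dots,n\}$ into integer intervals $(t_{k-1},t_k]$, where $0=t_0<\dots<t_K=n$. We call the intervals \emph{cells} and the $t_k$ \emph{knots}. As in Denison et al.\ (1998) and R19, the number of cells is Poisson and the partition $\mT$ is uniform given its size:
\begin{equation}\label{prior}
\pi(K)\propto\frac{\lambda^K}{K!}\quad(1\le K\le n),\qquad \pi(\mT\mid K)=\binom{n-1}{K-1}^{-1}.
\end{equation}
The parameter $\lambda>0$ is fixed.

\subsection{The Prior on Step Heights}
Given $\mT$, the function $f$ takes the value $\beta_I$ on the cell $I$. The $\beta_I$ are independent with a fixed density $g$ that is positive, bounded and Lipschitz on $\mathbb R$. Gaussian, Laplace and Student densities all qualify. Together with \eqref{prior}, this is what we call the \emph{Bayesian CART prior}.

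\section{A Fixed-Partition Scenario}

We begin with the benchmark of Theorem 4.1 in R19, tuned to a Lipschitz truth. Here the reasoning of the introduction is accurate.

\begin{proposition}\label{prop:fixed}
Replace \eqref{prior} by one partition into $\lfloor(n/\log n)^{1/3}\rfloor$ cells whose sizes differ by at most one. For every $f_0\in\mS$, the BvM property breaks down for generic $a\in\mH^{1/2}$.
\end{proposition}
\begin{proof} Section \ref{pf:fixed}. \end{proof}

The proposition applies even to $f_0(x)=x$. The approximation error is a sawtooth with a known phase, and a weight that oscillates with the same phase collects a bias of one sign from every cell.

\section{The Threshold under Random Split Points}

\subsection{Self-similarity and Smoothness}\label{sec:self}

Let $P_\mT$ be the projection that averages a vector over the cells of $\mT$, and put
\[
\mathrm{diam}^2(\mT)=n^{-3}\sum_{I\in\mT}|I|(|I|-1)^2.
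\]
In model \eqref{model}, Definition 5.3 of R19 calls $f_0$ self-similar with exponent $\alpha\le1$ if $\|f_0-P_\mT f_0\|_L^2\gtrsim\mathrm{diam}^{2\alpha}(\mT)$ for all partitions whose diameter is below a fixed constant.

A function $f_0\in C^1$ has this property if and only if $\alpha=1$ and $f_0\in\mS$. For necessity, take the partition with one cell $\{i,i+1\}$ and singletons elsewhere. It gives $(f_0(x_{i+1})-f_0(x_i))^2\gtrsim n^{1-3\alpha}$ for all $i$, which forces $\alpha=1$ and $\inf|f_0'|>0$. Sufficiency follows from \eqref{V} below.

For such truths, all the cells selected by the posterior have comparable lengths.

\begin{lemma}\label{lem:loc}
Let $f_0\in\mS$. There are constants $0<\kappa<1<A$ such that, under the Bayesian CART prior,
\[
\Pi(\kappa N\le|I|\le AN\text{ for all }I\in\mT\mid Y)\to1\quad\text{in probability}.
\]
\end{lemma}
\begin{proof} Section \ref{pf:loc}. \end{proof}

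The order of the cell lengths is therefore insensitive to any smoothness of $f_0'$. The bias is sensitive to it, through the following index.

\begin{definition}
For $f_0\in\mS$, let
\[
\omega(\delta)=\sup_{0<u\le\delta}\int_0^{1-u}|f_0'(x+u)-f_0'(x)|\,dx,\qquad
\sigma=\sup\{\nu\in[0,1]:\omega(\delta)=O(\delta^\nu)\text{ as }\delta\downarrow0\}.
\]
\end{definition}

\subsection{The Exact Threshold}

Our first theorem says that a rough H\"older weight can only affect the location of the posterior, and that its effect is deterministic.

\begin{theorem}\label{thm:shape}
Assume model \eqref{model} with $f_0\in\mS$ and the Bayesian CART prior. There are deterministic vectors $d=d(n)\in\mathbb R^n$ such that, for every $0<\gamma\le1$ and every $a\in\mH^\gamma$, \eqref{shift} holds with
\[
b_n=b_n(a)=n^{-1/2}\sum_{i=1}^na_id_i .
\]
\end{theorem}
\begin{proof} Section \ref{pf:shape}. \end{proof}

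The main result determines the size of this shift.

\begin{theorem}\label{thm:main}
Under the assumptions of Theorem \ref{thm:shape}, let $0<\gamma\le1$.
\begin{itemize}
\item[(i)] If $\gamma>1/2-\sigma$, the BvM property holds for every $a\in\mH^\gamma$.
\item[(ii)] If $\gamma<1/2-\sigma$, it breaks down for generic $a\in\mH^\gamma$. More precisely, generic $a$ satisfies
\[
\limsup_{n\to\infty}\frac{\log|b_n(a)|}{\log n}=\frac{1/2-\sigma-\gamma}{3}.
\]
\end{itemize}
\end{theorem}
\begin{proof} Section \ref{pf:main}. \end{proof}

Two facts drive the proofs. First, the knots forget their phase within $n^\eta$ cells for every $\eta>0$, so that distant cells make nearly independent contributions to the error. Second, the law of the knots near a point changes little when the point is translated. The expected fit then behaves like a kernel smoother with bandwidth $h$. Up to factors $n^{o(1)}$, it lies within $h^{1+\sigma}$ of $f_0$ in $L^1$, which leads to (i). It is also too smooth to follow $f_0$ at scales below $h$, which leads to (ii).

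\begin{corollary}
Let $1\le\alpha\le2$ and $0<\gamma\le1$. Consider the truths $f_0\in\mS$ whose derivative is $(\alpha-1)$-H\"older, with no extra condition when $\alpha=1$. If $\alpha+\gamma>3/2$, the Bayesian CART posterior has the BvM property for all such $f_0$ and all $a\in\mH^\gamma$. If $\alpha+\gamma<3/2$, the property breaks down for some such pair.
\end{corollary}
\begin{proof}
These truths have $\sigma\ge\alpha-1$, which gives the first claim. For the second, take
\[
f_0'(x)=2+\sum_{j\ge1}c_j\cos(2\pi2^jx),\qquad c_j=j^{-2}2^{-j(\alpha-1)}.
\]
This function is positive, continuous and $(\alpha-1)$-H\"older. For $u=2^{-j-1}$, the Fourier coefficient of $f_0'(\cdot+u)-f_0'$ at frequency $2^j$ has modulus $c_j$. Hence $\omega(u)\ge c_j-O(u)$ and $\sigma=\alpha-1$.
\end{proof}

\subsection{The Two Endpoints}

Theorem \ref{thm:main} leaves open whether the condition of R19 could be relaxed to $\gamma\ge1/2$. It cannot.

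\begin{theorem}\label{thm:end}
Assume model \eqref{model} and the Bayesian CART prior. For generic $f_0\in\mS$ in the $C^1$ topology, the BvM property breaks down for generic $a\in\mH^{1/2}$.
\end{theorem}
\begin{proof} Section \ref{pf:end}. \end{proof}

The mechanism resembles lock-in in the Frenkel--Kontorova chain. A small ripple in $f_0'$, with period equal to the preferred cell length, pins the knots and restores the coherent sawtooth of Proposition \ref{prop:fixed}.

At the other end, every H\"older weight is allowed once $\sigma\ge1/2$. Continuity of the weight is never enough.

\begin{proposition}\label{prop:cont}
Under the assumptions of Theorem \ref{thm:shape}, there is a continuous $a$ for which $\sqrt n(\Psi(f)-\Psi(f_0))$ is not tight under the joint law of the data and a posterior draw $f$.
\end{proposition}
\begin{proof} Section \ref{pf:cont}. \end{proof}

\section{Discussion}

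In the setting studied here, smoothness that does not improve the approximation by a tree still improves inference with it. Each additional fraction of a derivative of $f_0$ allows the same fraction to be removed from the weight, until any H\"older exponent suffices. A no-bias argument that multiplies two approximation errors cannot detect this exchange.

Our negative results hold along subsequences of sample sizes. On the line $\gamma=1/2-\sigma$ we prove only Theorem \ref{thm:end}. The proofs use the product structure of \eqref{prior} and the equispaced design. They do not cover the Galton--Watson prior, forests, several covariates, or truths with critical points.

\section{Appendix}

Intervals $I=(s,t]$ are sets of integers in $(0,n]$, a bar denotes an average over $I$, and $n$ is large. Write $\mu_i=f_0(x_i)$ and fix $R$ with $1/R\le|f_0'|\le R$. Put
\[
r^I=(\mu-\bar\mu_I)1_I,\qquad V_I=\|r^I\|_2^2,\qquad X_I=\langle r^I,\eps\rangle,\qquad z_I=\sqrt{|I|}\,\bar\eps_I .
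\]
The variables $X_I\sim\mN(0,V_I)$ and $z_I\sim\mN(0,1)$ are independent, and
\begin{equation}\label{V}
V_I=\frac1{2|I|}\sum_{i,j\in I}(\mu_i-\mu_j)^2=\theta_I^2\,\frac{|I|(|I|^2-1)}{12n^2},
\end{equation}
where $\theta_I$ lies between the extreme values of $|f_0'|$ on $[s/n,t/n]$.

Let $\mG$ be the event that, for all intervals $I$ and $I'$,
\[
|z_I|\le6\sqrt\Lambda,\qquad |X_I|\le6\sqrt{\Lambda V_I},\qquad |X_I-X_{I'}|\le6\sqrt\Lambda\,\|r^I-r^{I'}\|_2 .
\]
A union bound gives $\PP(\mG^c)\lesssim n^{-14}$.

Integrating out the heights in the posterior gives
\begin{equation}\label{post}
\Pi(\mT\mid Y)\propto c_K\prod_{I\in\mT}w(I),\qquad c_K=\frac1K\prod_{j=1}^{K-1}\Big(1-\frac jn\Big)^{-1},
\end{equation}
where
\[
w(I)=\frac\lambda n\int e^{\frac12\sum_{i\in I}[\eps_i^2-(Y_i-\beta)^2]}g(\beta)\,d\beta
=\frac\lambda n\sqrt{\frac{2\pi}{|I|}}\;G_I\,e^{z_I^2/2-X_I-V_I/2}.
\]
Here $G_I$ is the mean of $g$ under $\mN(\bar Y_I,1/|I|)$, and we used
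\begin{equation}\label{rss}
z_I^2-2X_I-V_I=\sum_{i\in I}\eps_i^2-\sum_{i\in I}(Y_i-\bar Y_I)^2 .
\end{equation}
Since $g$ is Lipschitz, $G_I=g(\bar\mu_I)(1+O(h))$ on $\mG$ whenever $|I|\gtrsim N$. For all $I$,
\begin{equation}\label{wb}
e^{-X_I-V_I/2}\lesssim n\sqrt{|I|}\,w(I)\lesssim e^{z_I^2/2-X_I-V_I/2}.
\end{equation}
For the lower bound, restrict the integral to $|\beta-\bar\mu_I|\le|I|^{-1/2}$ and $(\beta-\bar\mu_I)z_I\ge0$.

\subsection{Proof of Lemma \ref{lem:loc}}\label{pf:loc}

We choose first a large integer $A\ge2$ and then a small $\kappa\le1/4$, both depending only on $R$. Write $L=AN$ and $\ell(\theta)=2|\theta|^{-2/3}N$. In addition to the requirements below, we arrange that
\begin{equation}\label{ell}
2\kappa N\le\ell(\theta)\le L/3\qquad\text{for }1/R\le|\theta|\le R .
\end{equation}
An interval is \emph{short} if $|I|<\kappa N$, \emph{long} if $|I|>L$, and \emph{admissible} otherwise. A partition is admissible if all its cells are. All bounds on posterior probabilities below are made on $\mG$.

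\smallskip\noindent\emph{Step 1: at most $n/2$ cells.}
The marginal likelihood ratio of each partition against the truth has expectation one. For the partition with one cell it is at least $e^{-Cn}$, by \eqref{wb}. Since $\pi(K>n/2)\le e^{-cn\log n}$, Markov's inequality shows that $K>n/2$ has vanishing posterior mass. We also note that $c_{K+1}/c_K\ge1/2$ always, and that $c_K/c_{K-1}\le2$ for $K\le n/2$.

\smallskip\noindent\emph{Step 2: no long cell.}
Split a long $I$ into nearly equal halves $I_1,I_2$. By \eqref{rss},
\[
\frac{w(I_1)w(I_2)}{w(I)}\gtrsim n^{-3/2}e^{D^2/2},\qquad
D=\sqrt{\frac{|I_1||I_2|}{|I|}}\,|\bar Y_{I_2}-\bar Y_{I_1}|\ge(cA^{3/2}-12)\sqrt\Lambda,
\]
where $c>0$ depends only on $R$. For large $A$ the ratio is $\gtrsim n^3$. Splitting $I$ is an injective map on the partitions that contain it, so $\Pi(I\in\mT\mid Y)\lesssim n^{-3}$. There are at most $n^2$ intervals.

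\smallskip\noindent\emph{Step 3: no four consecutive short cells.}
From now on we consider partitions with $K\le n/2$ and no long cell. Put $w^\circ(I)=w(I)1\{|z_I|\le6\sqrt\Lambda\}$. By \eqref{wb} and the independence of $X_I$ and $z_I$,
\[
\E w^\circ(I)\lesssim n^{-1}\sqrt{\Lambda/|I|}.
\]
The sum of these bounds over short intervals with one given endpoint is $\lesssim n^{-1}\sqrt{\Lambda N}\asymp h^2$. Call a sequence of $k$ adjacent short intervals a $k$-string. Disjoint intervals have independent weights, so for fixed $k$,
\begin{equation}\label{string}
\E\sum_{\substack{k\text{-strings with a given}\\ \text{left (or right) endpoint}}}\ \prod_Iw^\circ(I)\lesssim h^{2k}.
\end{equation}
Merging a $4$-string produces a cell $I$ with $|X_I|+V_I\le C\kappa^{3/2}\Lambda$. For small $\kappa$, \eqref{wb} gives $w(I)\ge n^{-3/2}$. Comparing each partition with its merged version, the posterior mass of partitions containing a $4$-string is $\lesssim n^{3/2}\sum\prod w^\circ(I)$, the sum running over all $4$-strings. The expectation of this bound is $\lesssim n^{5/2}h^8\to0$.

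\smallskip\noindent\emph{Step 4: no short cell.}
It remains to exclude a $k$-string with $k\le3$, covering $(s,t]$, whose neighbors are admissible. Suppose first that it has two neighbors, $I_-=(x,s]$ and $I_+=(t,y]$. For an integer $s'$ with $|s'-s|\le\kappa N/2$, form $\mT'$ by replacing the string and its neighbors with $I_-'=(x,s']$ and $I_+'=(s',y]$. Both new cells have length at least $\kappa N/2$.

The intervals $I_\pm$ and $I_\pm'$ share one endpoint and differ in at most $4\kappa N$ points. Their means of $\mu$ differ by $O(\kappa h)$, and their vectors $r$ have entries $O(h)$. Hence $\|r^{I_\pm}-r^{I'_\pm}\|_2^2\le C\kappa\Lambda$, and
\[
|X_{I_\pm}-X_{I_\pm'}|+|V_{I_\pm}-V_{I_\pm'}|\le C'\sqrt\kappa\,\Lambda ,
\]
where $C$ and $C'$ depend only on $R$ and $A$. For small $\kappa$, \eqref{post} and \eqref{wb} now give
\begin{equation}\label{surg}
\Pi(\mT\mid Y)\lesssim n^{1/12}\,\Pi(\mT'\mid Y)\;H_-(s)H_+(t)\prod_{I\text{ in the string}}w^\circ(I).
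\end{equation}
Here $H_-(s)=\exp\{\min(m_s,6\sqrt\Lambda)^2/2\}$, where $m_s$ is the largest $|z_I|$ over admissible intervals ending at $s$ (zero if there are none). The factor $H_+(t)$ is defined in the same way from intervals starting at $t$.

Doob's inequality gives $\E m_s\le C$. As $m_s$ is a $1$-Lipschitz function of $\eps$, Gaussian concentration gives $\PP(m_s>C+u)\le e^{-u^2/2}$. Therefore
\[
\E H_\pm\le1+\int_0^{6\sqrt\Lambda}u\,e^{u^2/2-(u-C)_+^2/2}\,du=n^{o(1)}.
\]
The variables $H_-(s)$, $H_+(t)$ and the weights in the string are independent.

Average \eqref{surg} over the $\asymp N$ choices of $s'$, and then sum over $\mT$. The partition $\mT$ is determined by $\mT'$, the string and $s'$. Given $\mT'$ and the string, there are at most three possible $s'$, because $s'$ is a knot within $\kappa N/2$ of $s$ whose two cells have length at least $\kappa N/2$. The posterior mass in question is thus
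\[
\lesssim\frac{n^{1/12}}N\sum_{\text{strings with }k\le3}H_-(s)H_+(t)\prod w^\circ(I).
\]
By \eqref{string}, this has expectation at most $n^{1/12+o(1)}nh^2/N=n^{1/12+o(1)}h\to0$.

Finally, a string that touches $0$ or $n$ can be merged into its only neighbor. The same comparison applies without averaging. One endpoint of the string is now fixed, so the resulting bound has expectation at most $n^{1/12+o(1)}h^2\to0$.\qed

\subsubsection{A Reference Measure}
For admissible $I$ put
\[
v(I)=\frac\lambda n\sqrt{\frac{2\pi}{|I|}}\;g(\bar\mu_I)\,e^{z_I^2/2-X_I-V_I/2},
\]
and put $v(I)=0$ otherwise. Let $Z(s,t)$ be the sum of $\prod_Iv(I)$ over partitions of $(s,t]$. It is positive when $t-s\ge L$. Let $Q_{s,t}$ be the corresponding probability measure on partitions of $(s,t]$, and let $Q=Q_{0,n}$. These measures depend on $\eps$.

An admissible partition of $(0,n]$ has $K\asymp1/h$ cells. Hence $c_K\asymp h$ and, on $\mG$, $\prod_IG_I/g(\bar\mu_I)\asymp1$. Together with Lemma \ref{lem:loc}, this yields
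\begin{equation}\label{dom}
\Pi(\mT\in\mathcal B\mid Y)\le C\,Q(\mathcal B)+o_P(1)\qquad\text{uniformly over sets }\mathcal B.
\end{equation}
From now on, $\E$ applied to a function of $(\eps,\mT)$ means that $\mT$ is drawn from $Q$ given $\eps$.

\subsection{Proof of Proposition \ref{prop:fixed}}\label{pf:fixed}

Write $\hat f=P_\mT Y$ and $S(\mT)=n^{-1/2}\langle a,Y-\hat f\rangle$. We first show that, for $a\in\mH^\gamma$,
\begin{equation}\label{cond}
d_{TV}\big(\Pi_{n,a}(\cdot\mid\mT),\,\mN(-S(\mT),\|a\|_L^2)\big)\to0
\end{equation}
uniformly on $\mG$ and over admissible $\mT$.

Given $\mT$ and $Y$, the variables $\zeta_I=\sqrt{|I|}(\beta_I-\bar Y_I)$ are independent. Their densities with respect to $\mN(0,1)$ are $g(\bar Y_I+\zeta/\sqrt{|I|})/G_I$, so each has $\chi^2$-divergence $O(1/N)$ from $\mN(0,1)$. Since $K/N\to0$, their joint law approaches the standard Gaussian law in total variation. Moreover,
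\[
\sqrt n(\Psi(f)-\Psi_n)=-S(\mT)+n^{-1/2}\sum_I\sqrt{|I|}\,\bar a_I\zeta_I,
\qquad n^{-1}\sum_I|I|\bar a_I^2=\|a\|_L^2+o(1).
\]
This proves \eqref{cond}.

We shall use the following computation three times. Let $f\in C^1$ and $I=(s,t]$ with $|I|\asymp N$. Uniformly over such $I$ and over constants $c$,
\begin{equation}\label{sine}
\sum_{i\in I}\sin\Big(\frac{2\pi(i-s)}{|I|}\Big)(f(x_i)-c)=-\frac{f'(s/n)\,|I|^2}{2\pi n}+o(Nh).
\end{equation}
Indeed, the sines sum to zero, and $f$ is linear on the cell up to an error $o(h)$.

The partition in Proposition \ref{prop:fixed} is admissible and deterministic. The variance of $S(\mT)$ is $\|a-P_\mT a\|_L^2\to0$, so \eqref{shift} holds with $b_n=n^{-1/2}\langle a,\mu-P_\mT\mu\rangle$. Let $\psi$ run through one period of the sine on each cell. Then $\|h^{1/2}\psi\|_{1/2}\lesssim1$, and \eqref{sine} gives $|b_n|\gtrsim\sqrt{nh^3}\to\infty$ for $a=h^{1/2}\psi$. The Banach--Steinhaus theorem completes the proof.\qed

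\subsection{Decay of Correlations}

Fix $\eta\in(0,1/10)$ and an integer $m>8/\eta$. Put $M=\lceil n^\eta\rceil$ and $W=MN$. Constants may now depend on $\eta$.

Call a block $(p,p+mL]$ \emph{quiet} if $|\sum_{p<i\le j}\eps_i|\le2\sqrt{mL}$ for all $j$ in the block. By Kolmogorov's inequality, a block is quiet with probability at least $3/4$. Across a quiet block, the kernel $Z$ is close to having rank one.

\begin{lemma}\label{lem:rank}
For large $n$, every quiet block $(p,p+mL]$ satisfies, with $\ell=\ell(f_0'(p/n))$,
\[
n^{-\eta/4}\le N\,n^{(x-y)/\ell}Z(y,x)\le n^{\eta/4}
\]
for all $y\in[p,p+L]$ and $x\in[p+(m-1)L,p+mL]$.
\end{lemma}
\begin{proof}
Let $I$ be an admissible interval in the block. Then $z_I=O(1)$. Summation by parts gives $X_I=O(h\sqrt N)=O(\sqrt\Lambda)$, since $r^I$ has supremum and total variation $O(h)$. By \eqref{V} and the uniform continuity of $f_0'$, we have $V_I/2=\Lambda(|I|/\ell)^3/3+o(\Lambda)$. As $\sqrt N/n=n^{-2/3+o(1)}$, it follows that, uniformly,
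\begin{equation}\label{J}
N\,n^{|I|/\ell}v(I)=n^{-J(|I|/\ell)+o(1)},\qquad J(u)=\frac23+\frac{u^3}3-u=\frac{(u-1)^2(u+2)}3\ge0 .
\end{equation}
An admissible partition of $(y,x]$ has $K\le mA/\kappa$ cells. Hence
\[
N\,n^{(x-y)/\ell}Z(y,x)=n^{o(1)}\sum_{\mT\text{ admissible}}N^{1-K}\,n^{-\sum_IJ(|I|/\ell)} .
\]
At most $L^{K-1}$ of these partitions have $K$ cells, which gives the upper bound.

For the lower bound, let $k=\lfloor(x-y)/\ell\rfloor\ge m$. Keep only the partitions with $k$ cells whose interior knots lie within $N/\Lambda$ of equally spaced positions. They are admissible by \eqref{ell}, and there are at least $(N/\Lambda)^{k-1}$ of them. Their cells satisfy $\big||I|/\ell-1\big|\le1/k+o(1)$, so that $\sum_IJ(|I|/\ell)\le2/m<\eta/4$.
\end{proof}

The \emph{local picture} at $i$ is the list of cells that meet $[i,i+N]$. Put $s_i=\max(i-W,0)$, $t_i=\min(i+W,n)$ and $Q^{(i)}=Q_{s_i,t_i}$. The measure $Q^{(i)}$ depends only on the noise in $(s_i,t_i]$.

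\begin{lemma}\label{lem:mix}
With probability at least $1-n^{-10}$, the following holds for all $i$, all $0\le s\le s_i$ and all $t_i\le t\le n$. The laws of the local picture at $i$ under $Q_{s,t}$ and under $Q^{(i)}$ are within $n^{-10}$ in total variation.
\end{lemma}
\begin{proof}
Under $Q_{s,t}$, a local picture that covers $(x,y]$ has probability proportional to
\[
Z(s,x)\,\Big(\prod_Iv(I)\Big)\,Z(y,t),
\]
where $Z(x,x)=1$. We compare the first factors for $s$ and $s_i$. The last factors are compared by the mirror-image argument.

If $s_i=0$, there is nothing to compare. Otherwise let $q(x)=Z(s,x)/Z(s_i,x)$. For $p\ge s_i+2L$, let $q_p^-$ and $q_p^+$ be the minimum and the maximum of $q$ on $(p-L,p]$. It suffices to prove that $q^+_{i-1}/q^-_{i-1}\le1+n^{-11}$.

Both $Z(s,\cdot)$ and $Z(s_i,\cdot)$ satisfy the recursion $Z(\cdot,x)=\sum_{x-L\le y<x}Z(\cdot,y)v((y,x])$. Thus $q(x)$ is a convex combination of the preceding $L$ values, and the intervals $[q_p^-,q_p^+]$ decrease with $p$.

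Suppose that $(p,p+mL]$ is quiet and that $x\in(p+(m-1)L,p+mL]$. Decomposing at the first knot $y$ after $p$ gives
\[
Z(s,x)=\sum_{y\in(p,p+L]}\phi_s(y)Z(y,x),\qquad \phi_s(y)=\sum_{p-L<y'\le p}Z(s,y')v((y',y])>0 .
\]
Hence $q(x)$ is the mean of $\phi_s/\phi_{s_i}\in[q_p^-,q_p^+]$ under the probability $P_x(y)\propto\phi_{s_i}(y)Z(y,x)$. By Lemma \ref{lem:rank},
\[
n^{-\eta/2}P_*\le P_x\le n^{\eta/2}P_*,
\]
where the probability $P_*(y)\propto\phi_{s_i}(y)n^{y/\ell}$ does not depend on $x$. Consequently
\[
q^+_{p+mL}\le n^\eta\,q^-_{p+mL}\qquad\text{and}\qquad q^+_{p+mL}-q^-_{p+mL}\le(1-n^{-\eta/2})(q_p^+-q_p^-).
\]
Place $\asymp n^\eta$ disjoint blocks between $s_i+2L$ and $i-1$. By Hoeffding's inequality, at least half are quiet, except with probability $e^{-cn^\eta}$. In that case, for all $s\le s_i$,
\[
q^+_{i-1}/q^-_{i-1}-1\le n^\eta(1-n^{-\eta/2})^{cn^\eta}\le n^{-11}.
\]
A union bound over $i$ completes the proof.
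\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}\label{pf:shape}

Define
\[
F_i=\E\hat f_i,\qquad d_i=\mu_i-F_i .
\]
These quantities do not depend on $\eta$ or $a$, and $\E S(\mT)=b_n(a)$. By \eqref{dom}, \eqref{cond} and Chebyshev's inequality, it suffices to show that $\mathrm{Var}\,S(\mT)\to0$.

With $I(i)$ the cell containing $i$, write
\[
S(\mT)=n^{-1/2}\sum_i\xi_i,\qquad \xi_i=\frac1{|I(i)|}\sum_{j\in I(i)}(a_j-\bar a_{I(i)})Y_j .
\]
For a fixed admissible interval, the average on the right is Gaussian with mean $O(h^{1+\gamma})$ and standard deviation $O(h^\gamma N^{-1/2})$. Let $\xi^*$ be its largest modulus over all admissible intervals. There are at most $n^2$ of them and $\sqrt{\Lambda/N}\asymp h$, so $(\E\xi^{*4})^{1/4}\lesssim h^{1+\gamma}$.

Let $j-i>3W$, and let $\tau$ be the first knot at or after $i+W$. Then $\tau\le s_j$. Given $\eps$, the knots up to $\tau$ determine $\xi_i$, and conditionally on them the remaining cells have law $Q_{\tau,n}$. On the event of Lemma \ref{lem:mix} we therefore have
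\[
Q(\xi_i\xi_j)=Q^{(i)}(\xi_i)\,Q^{(j)}(\xi_j)+O(n^{-10}\xi^{*2}),\qquad Q(\xi_i)=Q^{(i)}(\xi_i)+O(n^{-10}\xi^*),
\]
and likewise for $\xi_j$. Here $Q(\xi)$ denotes the mean of $\xi$ under $Q$. The variables $Q^{(i)}(\xi_i)$ and $Q^{(j)}(\xi_j)$ depend on disjoint parts of the noise and are independent. Applying the Cauchy--Schwarz inequality on the exceptional event, we get $\mathrm{Cov}(\xi_i,\xi_j)=O(n^{-5})$. Thus
\[
\mathrm{Var}\,S(\mT)\lesssim Wh^{2+2\gamma}+n^{-4}\lesssim n^\eta\Lambda h^{2\gamma},
\]
which tends to zero if $\eta<2\gamma/3$.\qed

\subsection{Regularity of the Expected Fit}

Put $E_i=\sum_{j\le i}(Y_j-\hat f_j)$ and $\rho_i=\E E_i=\sum_{j\le i}d_j$. Residuals sum to zero on each cell. Hence $E_i$ involves only the cell $I(i)$, and $\rho_n=0$. We extend $d$ and $\rho$ by zero to all integers.

Let $z^*=1+\Lambda^{-1/2}\max_I|z_I|$, which has bounded moments. For admissible partitions,
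\begin{equation}\label{env}
|\mu_i-\hat f_i|\lesssim hz^*,\qquad |E_i|\lesssim Nhz^*,\qquad\text{and so}\qquad |d_i|\lesssim h,\quad|\rho_i|\lesssim Nh .
\end{equation}
Write $\Delta_kF_j=F_{j+k}-F_j$.

\begin{lemma}\label{lem:trans}
For $k\ge1$ and $W\le i\le n-W-k$, let
\[
e_{i,k}=h\sum_{i-W<j\le i+W}|\Delta_k\mu_j-\Delta_k\mu_i|+\frac{Mk}n .
\]
Then
\[
|\Delta_kd_i|+N^{-1}|\Delta_k\rho_i|+\sum_{j=i}^{i+N-1}|\Delta_k\Delta_1F_j|\lesssim h\,e_{i,k}.
\]
\end{lemma}
\begin{proof}
Consider the three statistics
\[
\mu_i-\hat f_i,\qquad E_i/N,\qquad \sum_{l=0}^{N-1}\varsigma_l\,(\hat f_{i+l+1}-\hat f_{i+l}),
\]
where the $\varsigma_l$ are arbitrary deterministic signs. We must show that their expectations change by $O(he_{i,k})$ when $i$ is replaced by $i+k$.

Each statistic is a function of the noise and of the local picture at $i$. Each is $O(hz^*)$, by \eqref{env} and because the last sum has $O(1)$ nonzero terms. By Lemma \ref{lem:mix}, we may replace $Q$ by $Q^{(i)}$ and by $Q^{(i+k)}$, respectively, at a cost $O(hn^{-5})$. This is negligible because $e_{i,k}\ge1/n$.

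Translate the second window by $-k$. The noise is identically distributed, so we may use the same noise in both windows. We are then comparing two systems on $(i-W,i+W]$, with mean vectors $\mu_j$ and
\[
\mu_{j+k}=\mu_j+\Delta_k\mu_i+u_j,\qquad u_j=\Delta_k\mu_j-\Delta_k\mu_i .
\]
Let $U=\sum_j|u_j|$. We have $u_i=0$ and $|u_{j+1}-u_j|\lesssim1/n$. For a fixed admissible partition of the window, $\|P_\mT u\|_\infty\lesssim U/N$. Each statistic therefore changes by $O(U/N)$, which is $O(he_{i,k})$ because $Nh^2\ge1$.

It remains to compare the two laws of the partition. By \eqref{rss}, the weight of $\mT$ is proportional to
\[
\exp\{-\tfrac12\|(\Id-P_\mT)Y\|_2^2\}\prod_{I\in\mT}\frac\lambda n\sqrt{\frac{2\pi}{|I|}}\,g(\bar\mu_I).
\]
There are $O(M)$ cells, so the logarithm of the product changes by $O(Mk/n)$. The squared norm changes by
\[
2\langle u,\eps\rangle+2\langle u,\mu-\hat f\rangle+\langle u,(\Id-P_\mT)u\rangle .
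\]
The first term does not depend on $\mT$. On $\mG$, the other two are $O(hU)$. The two laws are therefore within $O(e_{i,k})$ in total variation on $\mG$. The complement of $\mG$ contributes $O(hn^{-7})$ to the expectations.
\end{proof}

\begin{lemma}\label{lem:reg}
Suppose that $\omega(\delta)\lesssim\delta^\nu$ for some $\nu\in[0,1]$, and put $B=M^2\Lambda$. Then
\begin{align}
\frac1n\sum_i|d_i|&\lesssim Bh^{1+\nu},\label{r1}\\
\frac1n\sum_{i\in\mathbb Z}|\Delta_k\rho_i|&\lesssim BNh\,(k/n)^\nu\qquad(N\le k\le n),\label{r2}\\
\sum_{j=2W}^{n-2W}|\Delta_1^2F_j|&\lesssim Bh^\nu/N.\label{r3}
\end{align}
\end{lemma}
\begin{proof}
For $k,l\ge1$,
\[
\Delta_l\Delta_k\mu_i=\int_{i/n}^{(i+l)/n}\{f_0'(x+k/n)-f_0'(x)\}\,dx.
\]
Summing over $i$, and then exchanging the roles of $k$ and $l$, we obtain
\[
\sum_i|\Delta_l\Delta_k\mu_i|\le\min\{l\,\omega(k/n),\,k\,\omega(l/n)\}.
\]
Since $hW^2/n\asymp B$, summation over $l\le W$ gives
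\begin{equation}\label{esum}
\frac1n\sum_{i=W}^{n-W-k}e_{i,k}\lesssim B\min\Big\{\Big(\frac kn\Big)^\nu,\ \frac kN\,h^\nu\Big\}.
\end{equation}

For \eqref{r1}, use the identity
\[
d_i=N^{-1}\Delta_N\rho_i-N^{-1}\sum_{k=1}^N\Delta_kd_i
\]
with Lemma \ref{lem:trans} and \eqref{esum} when $W\le i\le n-W-N$. Use \eqref{env} for the other $O(W)$ indices.

For \eqref{r2}, apply Lemma \ref{lem:trans} and \eqref{esum} directly. The remaining $O(W+k)=O(Mk)$ nonzero terms are each $O(Nh)$.

For \eqref{r3}, sum the last term in Lemma \ref{lem:trans} over $i$, with $k=1$. Every $j\in[2W,n-2W]$ is counted $N$ times, and the total is $\lesssim nh\,Bh^\nu/N=Bh^\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Let $\|b_n\|_\gamma^*=\sup\{|b_n(a)|:\|a\|_\gamma\le1\}$. We prove that
\begin{equation}\label{expo}
\limsup_{n\to\infty}\frac{\log\|b_n\|_\gamma^*}{\log n}\le\frac{1/2-\min(\sigma+\gamma,1)}3,\qquad\text{with equality if }\sigma+\gamma\le1 .
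\end{equation}
Part (i) then follows from Theorem \ref{thm:shape}. For part (ii), apply the Banach--Steinhaus theorem to $n^{-t}b_n$ for each rational $t<(1/2-\sigma-\gamma)/3$.

Below, $\nu$ is either $0$ or a number in $(0,\sigma)$, so that Lemma \ref{lem:reg} applies. For a sequence $c$, write $c_i^{(k)}=k^{-1}\sum_{l=0}^{k-1}c_{i+l}$.

\subsubsection{The Upper Bound}
Let $\|a\|_\gamma\le1$, and extend $a$ continuously to $\mathbb R$ by constants. By \eqref{r1},
\[
n^{-1}|\langle a-a^{(N)},d\rangle|\lesssim Bh^{1+\nu+\gamma}.
\]
Every bounded sequence $c$ satisfies $\langle c^{(k)},d\rangle=k^{-1}\sum_jc_j(\rho_j-\rho_{j-k})$. Also $a^{(2k)}-a^{(k)}=\frac12(\Delta_ka)^{(k)}$. Hence \eqref{r2} gives, for $N\le k\le n$,
\[
n^{-1}|\langle a^{(2k)}-a^{(k)},d\rangle|\lesssim Bh^2(k/n)^{\gamma+\nu-1}\le Bh^{\min(1+\nu+\gamma,\,2)} .
\]
For $k\ge n$, \eqref{env} gives $n^{-1}|\langle a^{(k)},d\rangle|\lesssim h^2$. Telescoping over $k=N,2N,4N,\dots$, we find
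\[
\|b_n\|^*_\gamma\lesssim\sqrt n\,B\Lambda\,h^{\min(1+\nu+\gamma,\,2)} .
\]
Letting $\eta\to0$ and $\nu\to\sigma$ proves the inequality in \eqref{expo}.

\subsubsection{The Lower Bound}
Let $\sigma+\gamma\le1$, so that $\sigma<1$. If the inequality in \eqref{expo} is strict, there is $\tau>\sigma$ such that, for all large $n$,
\begin{equation}\label{hyp}
\|b_n\|_\gamma^*\lesssim\sqrt n\,h^{1+\tau+\gamma}.
\end{equation}
We show that $f_0'$ is then smoother than the definition of $\sigma$ permits.

Let $\Phi$ be a primitive of $f_0$. Write $\Delta_\delta\Phi(x)=\Phi(x+\delta)-\Phi(x)$ and
\[
\Gamma(\delta)=\delta^{-1}\int_0^{1-3\delta}|\Delta_\delta^3\Phi(x)|\,dx .
\]
Fix $\vartheta\in(0,1/2)$. Given a small $\delta$, choose $n$ with $h^{1+\vartheta}\asymp\delta$, and let $k=\lfloor n\delta\rfloor$. Then $1\le k\le W/3$.

Since $f_0$ is Lipschitz, $\delta^{-1}\Delta_\delta^3\Phi(x)$ is $O(\delta)$ everywhere. For $x\in[j/n,(j+1)/n]$ with $2W\le j\le n-3W$, it equals $\Delta_k^2\mu_j^{(k)}+O(1/n)$. Substituting $\mu=d+F$, we get
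\begin{equation}\label{Gam}
\Gamma(\delta)\lesssim\frac1n\sum_j|d_j^{(k)}|+\frac1n\sum_{j=2W}^{n-3W}|\Delta_k^2F_j^{(k)}|+Mh\delta+\frac1n .
\end{equation}

The first sum equals $\langle a,d\rangle$ for $a_i=k^{-1}\sum_{l=0}^{k-1}\mathrm{sign}(d^{(k)}_{i-l})$. This sequence is bounded by $1$ and has increments at most $2/k$. Its linear interpolant therefore has $\|a\|_\gamma\lesssim\delta^{-\gamma}$. By \eqref{hyp}, the first term of \eqref{Gam} is $\lesssim\delta^{-\gamma}h^{1+\tau+\gamma}$.

For the second term, use $\Delta_k^2F_j=\sum_{l,l'=0}^{k-1}\Delta_1^2F_{j+l+l'}$ and \eqref{r3}. They bound it by a multiple of $k^2Bh^\nu/(nN)\le B\delta^2h^{\nu-1}$.

Now $M\lesssim h^{-4\eta}$, $B\lesssim h^{-7\eta}$ and $1/n\le h^3$. The four terms of \eqref{Gam} are thus bounded by multiples of powers of $\delta$ with exponents
\[
\frac{1+\tau+\gamma}{1+\vartheta}-\gamma,\qquad 1+\frac{\nu+\vartheta-7\eta}{1+\vartheta},\qquad 1+\frac{1-4\eta}{1+\vartheta},\qquad\frac3{1+\vartheta}.
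\]
Choose first $\vartheta$ small, and then $\eta$ small and $\nu$ close to $\sigma$. All four exponents then exceed $1+\sigma$. For the second one we use $(\sigma+\vartheta)/(1+\vartheta)>\sigma$. Hence there is $\sigma'\in(\sigma,1)$ with $\Gamma(\delta)\lesssim\delta^{1+\sigma'}$ for all small $\delta$.

Finally, put $D_\delta=\delta^{-2}\Delta_\delta^2\Phi$, which converges uniformly to $f_0'$ as $\delta\downarrow0$. We have
\[
D_{2\delta}-D_\delta=\delta^{-2}\big(\Delta_\delta^3+\tfrac14\Delta_\delta^4\big)\Phi,\qquad \Delta_\delta D_\delta=\delta^{-2}\Delta_\delta^3\Phi .
\]
Both functions have $L^1$-norm $O(\delta^{\sigma'})$ on their domains. Summing the first identity over $\delta/2,\delta/4,\dots$ gives $\|f_0'-D_\delta\|_{L^1[0,1-2\delta]}\lesssim\delta^{\sigma'}$. The second then gives $\|\Delta_\delta f_0'\|_{L^1[0,1-3\delta]}\lesssim\delta^{\sigma'}$. The interval $[1-3\delta,1-\delta]$ contributes $O(\delta)$. So $\omega(\delta)\lesssim\delta^{\sigma'}$, contradicting the definition of $\sigma$.\qed

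\subsection{Proof of Theorem \ref{thm:end}}\label{pf:end}

The class $\mS$ is a countable union of the open sets
\[
\mathcal U=\{f\in C^1:|f|<R,\ 1/R<|f'|<R\}.
\]
We use the same $\kappa$ and $A$ for all truths in $\mathcal U$. For each large $n$, the norm $\|b_n\|^*_{1/2}$ is then a continuous function of $f_0\in\mathcal U$, by dominated convergence.

We prove the following claim. For every $f\in\mathcal U$ and every sufficiently small $t>0$, there are truths, depending on $n$ and within $O(t)$ of $f$ in $C^1$, for which $\|b_n\|_{1/2}^*\gtrsim\sqrt\Lambda$. Given the claim, each set $\{f_0\in\mathcal U:\sup_n\|b_n\|^*_{1/2}>k\}$ is open and dense in $\mathcal U$. The theorem follows from the Baire and Banach--Steinhaus theorems and Theorem \ref{thm:shape}.

Assume $f'>0$. For $f'<0$, use $|f'|$ and change the sign of $\psi$ below. Define
\[
K_0=\Big\lfloor\frac1{2h}\int_0^1(f')^{2/3}\Big\rfloor,\qquad
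\Theta(x)=K_0\frac{\int_0^x(f')^{2/3}}{\int_0^1(f')^{2/3}},\qquad\psi=\sin(2\pi\Theta),
\]
and take $f_0=f+th\psi$. Since $|\psi'|\lesssim1/h$, this truth is within $O(t)$ of $f$ and belongs to $\mathcal U$. We identify functions with their vectors of values at the design points.

For admissible $\mT$, put
\[
D(\mT)=\frac{\langle\psi,(\Id-P_\mT)f\rangle}{nh}=O(1).
\]
For a cell $I=(s,s']$, put $y_I=\Theta(s'/n)-\Theta(s/n)$. Then $y_I=(1+o(1))|I|/\ell(f'(s/n))$ and $\sum_Iy_I=K_0$.

To control the noise, consider the blocks $(bL,(b+2)L]\cap(0,n]$ for integers $0\le b<n/L$. Let $\zeta_b$ be one plus $N^{-1/2}$ times the largest modulus of a partial sum of $\eps$ in block $b$, and let $\Xi=\sum_b\zeta_b^2$. Doob's inequality gives $\E\Xi\lesssim1/h$. Each admissible cell lies in some block $b$, where $|z_I|\lesssim\zeta_b$ and $|X_I|\lesssim\sqrt\Lambda\,\zeta_b$. Each block contains $O(1)$ cells of $\mT$. Uniformly over admissible $\mT$, it follows that
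\begin{equation}\label{noise}
\sum_I|z_I|\lesssim\Xi,\qquad\sum_I(z_I^2+|X_I|)\lesssim\sqrt\Lambda\,\Xi=o_P(nh^2).
\end{equation}

Expand $\sum_IV_I=\|(\Id-P_\mT)(f+th\psi)\|_2^2$, and apply the computation behind \eqref{J} to the fixed function $f$. With \eqref{noise}, this gives, uniformly over admissible $\mT$,
\begin{equation}\label{energy}
\prod_Iv(I)=N^{-K}\exp\Big\{-\Lambda K_0-\Lambda\sum_IJ(y_I)-nh^2\big[tD(\mT)+O(t^2)+o_P(1)\big]\Big\}.
\end{equation}

Consider the partitions with $K_0$ cells whose $k$th knot lies within $N/\Lambda$ of $n\Theta^{-1}(k)$ for $0<k<K_0$. They are admissible and satisfy $\Lambda\sum_IJ(y_I)=o(nh^2)$. On each of their cells, $\psi$ is within $o(1)$ of the sine in \eqref{sine}. Hence $D(\mT)\le-c$ for these partitions, where $c>0$ depends on $f$ and not on $t$. Their total $N^{-K}$-weight is at least $N^{-1}\Lambda^{-K_0}=e^{-o(nh^2)}$. The total $N^{-K}$-weight of all admissible partitions is at most $\sum_{K\le1/(\kappa h)}A^K=e^{o(nh^2)}$. Since $J\ge0$, \eqref{energy} yields
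\[
Q\big(D(\mT)>-c/2\big)\le\exp\big\{-nh^2\,[ct/2-O(t^2)-o_P(1)]\big\}.
\]
For small $t$ this tends to zero in probability, and so $\E D(\mT)\le-c/3$ for large $n$.

Take $a=h^{1/2}\psi$, for which $\|a\|_{1/2}\lesssim1$. By \eqref{noise}, $\E|\langle\psi,P_\mT\eps\rangle|\lesssim\sqrt N/h=o(nh)$. Therefore
\[
b_n(a)=\sqrt{h/n}\;\E\langle\psi,(\Id-P_\mT)Y\rangle=\sqrt{nh^3}\,\big\{\E D(\mT)+O(t)+o(1)\big\}\le-\frac c4\sqrt\Lambda
\]
for small $t$ and large $n$. This proves the claim.\qed

\subsection{Proof of Proposition \ref{prop:cont}}\label{pf:cont}

Let $T_n(a)=n^{-1/2}\sum_ia_i(f(x_i)-\mu_i)$, where $f$ is a posterior draw. Suppose that $T_n(a)$ is tight for every $a\in C[0,1]$. The closed sets $\{a:\sup_n\PP(|T_n(a)|>k)\le0.01\}$, $k\ge1$, then cover $C[0,1]$. By Baire's theorem one of them contains a ball. By linearity, there is a constant $C$ with
\begin{equation}\label{ub}
\PP(|T_n(a)|>C)\le0.02\qquad\text{for all }n\text{ and all }\|a\|_\infty\le1 .
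\end{equation}

Cut $(0,n]$ into consecutive blocks of length $\lfloor\kappa N/4\rfloor$, ignoring the remainder. Let $\psi_b$ be one period of the sine on block $b$ and zero elsewhere. If $\mT$ is admissible, at least half of the blocks lie inside a cell. For each of these, $f$ is constant on the block, and \eqref{sine} gives $|T_n(\psi_b)|\gtrsim\sqrt n\,h^2$. By Lemma \ref{lem:loc}, $\sum_bT_n(\psi_b)^2\gtrsim nh^3\asymp\Lambda$ with probability tending to one.

Now take $a=\sum_b\pm\psi_b$ with independent uniform signs. The Paley--Zygmund inequality gives $|T_n(a)|\gtrsim\sqrt\Lambda$ with probability at least $3/16-o(1)$. Some deterministic choice of signs has the same property, contradicting \eqref{ub}.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
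\item Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47.
\item Barry, D. and Hartigan, J. A. (1992). Product partition models for change point problems. \emph{Ann. Statist.} 20.
\item Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85.
\item Breunig, C., Liu, R. and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.
\item Castillo, I. (2012). Semiparametric Bernstein--von Mises theorem and bias, illustrated with Gaussian process priors. \emph{Sankhy\=a A} 74.
\item Castillo, I. and Ro\v{c}kov\'a, V. (2021). Uncertainty quantification for Bayesian CART. \emph{Ann. Statist.} 49.
\item Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43.
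\item Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. \emph{J. Amer. Statist. Assoc.} 93.
\item Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4.
\item Denison, D., Mallick, B. and Smith, A. (1998). A Bayesian CART algorithm. \emph{Biometrika} 85.
\item Groeneboom, P., Hooghiemstra, G. and Lopuha\"a, H. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. \emph{Ann. Statist.} 27.
\item L'Huillier, A., Travis, L., Castillo, I. and Ray, K. (2023). Semiparametric inference using fractional posteriors. arXiv:2301.08158.
\item Li, H., Guo, Q. and Munk, A. (2019). Multiscale change-point segmentation: beyond step functions. \emph{Electron. J. Stat.} 13.
\item McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.
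\item Mourtada, J., Ga\"iffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48.
\item Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.} 40.
\item Ro\v{c}kov\'a, V. (2019). On semi-parametric Bernstein--von Mises theorems for BART. arXiv:1905.03735.
\item Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Ann. Statist.} 13.
\item Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. Ser. B} 87.
\end{list}}

\end{document}
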